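# The Shape of the Predictive Variance in Tempered Variational Bayesian Neural Networks: One Degree of Freedom and a Third Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood tempering at temperature $T=\tau/M^c$ lets the mean-field approximation of a Bayesian neural network of width $M$ reduce its predictive variance once $c\ge1$. We ask whether the variance is reduced *where the data are*. For networks with $L$ hidden layers and a tanh-like activation, we show that it hardly is, as long as $c<1+1/(L+1)$. The predictive variance is then a constant multiple of the prior variance, up to relative reductions that add up to at most one over any family of orthogonal directions. This bound does not depend on the sample size, the noise level or the dimension. When the inputs do not span the space, the exponent $1+1/(L+1)$ marks a further phase transition: the variance orthogonal to the data freezes at $M^{-1/(L+1)+o(1)}$, while the variance on the data keeps decreasing. For shallow linear networks the bound is attained, and the neural network Gaussian process (NNGP) posterior variance can be recovered only for isotropic designs. Yet at the temperature that recovers the NNGP posterior mean, the weights of a single neuron have the NNGP posterior covariance in the limit.

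## 1 Introduction

A Bayesian neural network (BNN) is expected to be confident near its training inputs and uncertain far from them. Wide networks have this property under exact inference, since their prior converges to the neural network Gaussian process (NNGP) and their posterior to the corresponding Gaussian process posterior (Neal, 1996; Matthews et al., 2018; Hron et al., 2020). In practice the posterior is often replaced by a Gaussian mean-field approximation, fitted by maximizing the evidence lower bound, or ELBO (Blundell et al., 2015).

**Prior dominance and tempering.** Coker et al. (2022) showed that, for odd activations, this approximation returns the prior predictive distribution as the width $M$ grows. A common remedy multiplies the Kullback-Leibler (KL) term of the ELBO by a temperature $T$, often of order $1/M$ (Huix et al., 2022; Harvey et al., 2026). Zhang and Randrianarisoa (2026) analyzed all schedules $T=\tau/M^c$ for shallow linear networks with whitened inputs. They found one phase transition for the mean, at $c=1/2$, and another for the variance, at $c=1$, where a suitable $\tau$ recovers the NNGP posterior variance.

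**Size and shape of the variance.** In that model, the posterior variance is a constant multiple of the prior variance. Recovering it therefore requires no information about where the inputs lie.

Two earlier results concern the dependence of mean-field variances on the input. Odgers et al. (2026) show that, in conjugate linear regression, a diagonal covariance overestimates the variance on the training inputs and underestimates it in other directions. Foong et al. (2020) show that shallow mean-field ReLU networks cannot express high variance between regions of low variance, while two hidden layers suffice to express any variance function. Both limitations come from the variational family. The limitation we find comes from the objective, holds at every depth, and persists when each first-layer neuron has a full covariance matrix. The moment bounds of Coker et al. (2022) do not reach this regime, because the KL divergence here is of order $M$ or larger.

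**Rescaling and balance.** In a homogeneous network, one can scale up the incoming weights of a neuron and scale down its outgoing weights without changing the output. This symmetry is known to balance the layers under gradient descent (Du et al., 2018) and under Gaussian priors (Kobialka et al., 2026). We apply the same idea to variational variances, using an inequality that survives for saturating activations.

**Question and setting.** We ask in how many directions of the input space a tempered mean-field posterior can become more confident than in the others. We consider regression networks without biases in the $M^{-1/2}$ scaling, and study global maximizers of the tempered ELBO as $M\to\infty$ with the data and depth fixed.

**Contributions.**

1. For $L$ hidden layers and $c<c_*:=1+1/(L+1)$, we show that the answer is at most one, in the sense of a trace bound (Theorem 3.1). This limits the contrast between any test input and the training set, however small the noise (Corollary 3.1).
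2. We show that the exponent $c_*$ is sharp, and determine the order of the variance orthogonal to the data beyond it (Theorem 3.1).
3. We solve the shallow linear model for general designs (Theorem 4.1). The trace bound holds with equality, the third transition occurs at $c=3/2$, and one temperature yields the whole NNGP posterior if the covariance is read from a single neuron.

## 2 Setting

This section defines the model and compares the variational problem with a version of it that has no labels. Proofs are in Appendix A.

### 2.1 Model and Neural Network Gaussian Process

For $x\in\mathbb R^d$, a network with $L\ge1$ hidden layers of width $M$ computes

$$z^1=W_1x,\qquad h^\ell=\varphi(z^\ell),\qquad z^{\ell+1}=\frac{W_{\ell+1}h^\ell}{\sqrt M},\qquad f(x)=\frac{b^\top h^L}{\sqrt M}.\tag{1}$$

The rows of $W_1$ are $a_1^\top,\dots,a_M^\top$, and the usual factor $1/\sqrt d$ is absorbed into $x$. Under the prior $p$, the entries of $\theta=(W_1,\dots,W_L,b)$ are independent standard Gaussians. We observe $y_i\sim\mathcal N(f(x_i),\sigma^2)$ for $i=1,\dots,n$, with $\sigma^2>0$ known.

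Except in Section 4, we make two assumptions.

- There are $n\ge2$ inputs, and any two of them are linearly independent.
- The activation is odd, increasing, concave on $[0,\infty)$ and $C^2$ with bounded first and second derivatives. It satisfies $0\le1-\varphi(t)\le Ce^{-t/C}$ for $t\ge0$.

Both $\tanh$ and $\operatorname{erf}$ qualify. Throughout, $C$ is a positive constant that may change from line to line. It does not depend on $M$, on the variational distribution or on neuron indices.

Concavity gives

$$\varphi(\sqrt t\,z)^2\le t\,\varphi(z)^2\qquad(t\ge1).\tag{2}$$

Let $H(v)=\mathbb E\,\varphi(\sqrt vZ)^2$ with $Z\sim\mathcal N(0,1)$. The NNGP prior variance is $v_0(x)=H^{\circ L}(\|x\|^2)$, where $H^{\circ L}$ is the $L$-fold composition. For $x\ne0$, we write $\hat x=x/\|x\|$ and let $\rho_{\rm NNGP}(x)=v_{\rm NNGP}(x)/v_0(x)$ be the posterior variance relative to the prior variance.

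The symbol $x_\perp$ denotes a nonzero input orthogonal to all the $x_i$, when one exists. Then

$$\rho_{\rm NNGP}(x_i)\le\frac{\sigma^2}{\sigma^2+v_0(x_i)},\qquad\rho_{\rm NNGP}(x_\perp)=1.\tag{3}$$

The inequality follows by conditioning on $y_i$ alone. For the equality, reflecting every $a_j$ along $x_\perp$ preserves the prior and all $f(x_i)$, and changes the sign of $f(x_\perp)$. Hence $f(x_\perp)$ is uncorrelated with the data.

### 2.2 Tempered Mean-Field Variational Inference

The family $\mathcal Q$ consists of the product distributions under which

$$a_j\sim\mathcal N(\mu_j,\Sigma_j),\qquad(W_\ell)_{jk}\sim\mathcal N(\mu^\ell_{jk},s^\ell_{jk})\quad(2\le\ell\le L),\qquad b_j\sim\mathcal N(\nu_j,s_j).$$

For $L=1$, this is the family of Zhang and Randrianarisoa (2026). The *variances* of $q\in\mathcal Q$ are the eigenvalues of the $\Sigma_j$ together with the $s^\ell_{jk}$ and $s_j$, all positive. With $\psi(t)=t-1-\log t$,

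$$2\,\mathrm{KL}(q\|p)=\|\mathbb E_q\theta\|^2+\sum_{\text{variances }t}\psi(t).$$

Fix $\tau,c>0$ and set $T_M=\tau/M^c$. Maximizing the tempered ELBO is equivalent to minimizing

$$\mathcal L(q)=2\,\mathrm{KL}(q\|p)+\lambda M\sum_{i=1}^n\mathbb E_q\big(y_i-f(x_i)\big)^2,\qquad\lambda=\frac1{\sigma^2MT_M}=\frac{M^{c-1}}{\tau\sigma^2}.\tag{4}$$

We also use the label-free objective

$$\mathcal L_0(q)=2\,\mathrm{KL}(q\|p)+\lambda M\sum_{i=1}^n\operatorname{Var}_qf(x_i),\qquad\mathcal L_0^*=\min_{\mathcal Q}\mathcal L_0.$$

Both objectives have minimizers, since the KL term is coercive and the other term is continuous and nonnegative. We write $q^*$ for any global minimizer of $\mathcal L$, and set

$$v_M(x)=\operatorname{Var}_{q^*}f(x),\qquad\rho_M(x)=v_M(x)/v_0(x).$$

### 2.3 Structure of the Global Minimizers

For every $q\in\mathcal Q$,

$$\operatorname{Var}_qf(x)=\frac1M\sum_js_j\,\mathbb E_q[h_j^L(x)^2]+\frac1M\operatorname{Var}_q\big(\nu^\top h^L(x)\big).\tag{5}$$

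At a minimizer of $\mathcal L$ or $\mathcal L_0$, differentiation in $s_j$ therefore gives $1/s_j=1+\lambda\sum_i\mathbb E_q[h^L_j(x_i)^2]$. Writing $\bar s=M^{-1}\sum_js_j$, we obtain

$$\frac1{1+n\lambda}\le s_j\le1,\qquad\frac1M\sum_{i,j}s_j\,\mathbb E_q[h_j^L(x_i)^2]=\frac{1-\bar s}\lambda.\tag{6}$$

The data term involves $a_j$ only through its projection on the span of the inputs. By the chain rule for the KL divergence, the orthogonal component is an independent standard Gaussian under $q^*$, so that

$$\mu_j^\top x_\perp=0,\qquad\Sigma_jx_\perp=x_\perp.\tag{7}$$

Our main tool is the following comparison.

**Lemma 2.1.** *Let $q,q'\in\mathcal Q$ and $t\ge1$. Suppose that all means of $q'$ vanish, that $\Sigma_j'\preceq t\Sigma_j$ for all $j$, and that $s'^{\,\ell}_{jk}\le s^\ell_{jk}$ for all $\ell,j,k$. Then $\mathbb E_{q'}[h^L_j(x)^2]\le t\,\mathbb E_q[h^L_j(x)^2]$ for all $j$ and $x$.*

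The *truncation* $\tilde q$ of $q$ is obtained by setting all means to zero and replacing each variance $t$ by $\min(t,1)$, keeping the eigenvectors. We call $q$ *truncated* if $q=\tilde q$. Define

$$e(q)=\|\mathbb E_q\theta\|^2+\sum_{\text{variances }t>1}\psi(t).$$

Lemma 2.1 with $t=1$ and (5) give

$$\mathcal L_0(q)\ge\mathcal L_0(\tilde q)+e(q).\tag{8}$$

In particular, every minimizer of $\mathcal L_0$ is truncated.

For a truncated $q$, the lemma also shows that multiplying the $\Sigma_j$ by $t>1$ and dividing the $s_j$ by $t$ cannot increase the predictive variance. The derivative of $2\,\mathrm{KL}$ along this path at $t=1$ is $\sum_j[(1-s_j)-\operatorname{tr}(I-\Sigma_j)]$. At an optimum, the $Md$ input weights therefore cannot lose more variance in total than the $M$ output weights.

To turn this into a statement about predictions, set $\omega_j=s_j$ if $L=1$ and $\omega_j=1$ if $L\ge2$, and let

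$$D(q)=\frac{\sum_j\omega_j(I-\Sigma_j)}{\sum_j\omega_j}\succeq0.$$

**Proposition 2.1.** *Along any sequence of widths tending to infinity, let $q$ be truncated with $\mathcal L_0(q)\le\mathcal L_0^*+o(M\bar s)$. Then $D=D(q)$ satisfies $\operatorname{tr}D\le1-\bar s+o(1)$ and, for each fixed $x\ne0$,*

$$1-\hat x^\top D\hat x-o(1)\le\frac{\operatorname{Var}_qf(x)}{\bar s\,v_0(x)}\le1+o(1).$$

*Moreover, $\sum_i\operatorname{Var}_qf(x_i)\ge\bar s/C$ for large $M$.*

The next result shows that the labels add little to the objective, at every polynomial temperature. The exponent $L/(L+1)$ is suggested by the analysis of linear networks in Coker et al. (2022, Appendix J). The difficulty here is to fit the labels while adding almost no variance at the training inputs.

**Proposition 2.2.** *For every $c>0$ and all large $M$,*

$$\min_{\mathcal Q}\mathcal L\le\mathcal L_0^*+\Delta_M,\qquad\Delta_M=CM^{L/(L+1)}\log^4M.$$

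Combining this with (8) gives a bound on three nonnegative terms:

$$\big[\mathcal L_0(\tilde q^*)-\mathcal L_0^*\big]+e(q^*)+\lambda M\sum_i\big(y_i-\mathbb E_{q^*}f(x_i)\big)^2\le\Delta_M.\tag{9}$$

## 3 The Shape of the Predictive Variance

### 3.1 Phase Transitions

The two terms of (5) respond differently to tempering. For $c\ge1$, the first has order $M^{1-c}$ on the training set, by (6). The second comes from the neurons that carry the mean. Away from the data it has order $\|\nu\|^2/M$, which is about $M^{-1/(L+1)}$ however cold the schedule. The two orders meet at

$$c_*=1+\frac1{L+1}.$$

**Theorem 3.1.** *Let $T_M=\tau/M^c$ with $\tau,c>0$. For any choice of global minimizers $q^*$, the following holds as $M\to\infty$.*

1. *If $c<c_*$, then $\bar s\asymp\min(1,M^{1-c})$. The positive semidefinite matrix $D_M=D(\tilde q^*)$ satisfies*
$$\operatorname{tr}D_M\le1-\bar s+o(1),$$
*and, for each fixed $x\ne0$,*
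$$1-\hat x^\top D_M\hat x-o(1)\le\frac{\rho_M(x)}{\bar s}\le1+o(1).\tag{10}$$

2. *If $c\ge c_*$, then $v_M(x_i)=O(M^{1-c}\log M)$ for every $i$, and $v_M(x)\le M^{-1/(L+1)+o(1)}$ for each fixed $x$. If $y\ne0$, then for each fixed $x_\perp$,*
$$v_M(x_\perp)=M^{-1/(L+1)+o(1)}.$$

The proof is in Appendix B. In the first regime, the common factor $\bar s$ applies everywhere. By (7), it applies even at $x_\perp$, where the exact posterior learns nothing. The further reductions $1-\rho_M(x)/\bar s$ add up to at most $1+o(1)$ over any orthogonal family of inputs.

In linear regression, the analogue of $\operatorname{tr}D_M$ is the effective number of parameters of MacKay (1992), which approaches the rank of the design as the noise vanishes. This is the sense in which the variational posterior has at most one degree of freedom.

**Remark 3.1.** The first item also holds for the fully factorized Gaussian family, since every modification of $q$ in its proof preserves diagonal covariances.

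**Table 1.** Variational predictive variance under $T_M=\tau/M^c$, for $y\neq0$.

| Condition | Sum over training inputs | At $x_\perp$ | Behaviour |
|---|---|---|---|
| $c<1$ | $\to\sum_iv_0(x_i)$ | $\to v_0(x_\perp)$ | Prior |
| $1\le c<c_*$ | $\asymp M^{1-c}$ | $\asymp M^{1-c}$ | Rescaled prior, up to one degree of freedom |
| $c>c_*$ | $O(M^{1-c}\log M)$ | $M^{-1/(L+1)+o(1)}$ | Unbounded contrast, vanishing variance |

### 3.2 Comparison with the NNGP Posterior

Define the effective rank of the design by

$$r=\Big\|\frac1n\sum_i\hat x_i\hat x_i^\top\Big\|_{\rm op}^{-1}\in\big(1,\min(n,d)\big].$$

**Corollary 3.1.** *In the setting of Theorem 3.1:*

1. *If $c<c_*$, then for every $x\ne0$,*
$$\limsup_{M\to\infty}\frac{\rho_M(x)}{\frac1n\sum_i\rho_M(x_i)}\le\frac r{r-1}.$$
2. *If $c>c_*$ and $y\ne0$, the same ratio tends to infinity at every $x_\perp$.*
3. *If the inputs do not span $\mathbb R^d$ and $\sigma^2<(r-1)\min_iv_0(x_i)$, then no schedule $T_M=\tau/M^c$ makes $v_M$ converge pointwise to $v_{\rm NNGP}$.*

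For example, take 100 orthogonal training inputs and any $c<c_*$. In the limit, no test input has a relative variance more than about 1% above the training average. By (3), the corresponding ratio for the NNGP posterior at $x_\perp$ diverges as $\sigma\to0$. Multiplying the variational variance by a calibration constant cannot repair this, since it leaves the ratio unchanged.

## 4 Linear Networks

We now take $L=1$ and $\varphi(z)=z$. This is the model of Zhang and Randrianarisoa (2026) without the whitening assumption. Whitening does not reduce the general case to theirs, because it changes the prior.

Let $X$ have rows $x_i^\top$. Assume that $G=X^\top X$ has rank at least two and that $X^\top y\ne0$. Let $P$ be the orthogonal projection on $\ker G$, and let $w_{\rm LS}=G^+X^\top y$, where $G^+$ is the pseudoinverse. The NNGP posterior is the law of $x\mapsto w^\top x$ with $w\sim\mathcal N(w_{\rm NNGP},\Sigma_{\rm NNGP})$, where

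$$\Sigma_{\rm NNGP}=(I+G/\sigma^2)^{-1},\qquad w_{\rm NNGP}=\Sigma_{\rm NNGP}X^\top y/\sigma^2.$$

**Theorem 4.1.** *Let $s\in(0,1)$ and $\Sigma$, which depend on $M$, be the unique solution of*

$$\Sigma=(I+\lambda sG)^{-1},\qquad\operatorname{tr}(I-\Sigma)=1-s.\tag{11}$$

*For any choice of global minimizers, the following holds.*

1. *For every $\tau,c>0$, we have $s\asymp\min(1,M^{1-c})$ and, for each fixed $x\ne0$,*
$$v_M(x)=(1+o(1))\Big[s\,x^\top\Sigma x+\frac{\|w_{\rm LS}\|}{\sqrt M}\|Px\|^2\Big].$$
2. *If $v_M$ converges pointwise to $v_{\rm NNGP}$ under some schedule, then $G$ is a multiple of the identity.*
3. *Let $c=1/2$ and $\tau=\|w_{\rm NNGP}\|$, and let $j^*$ maximize $|\nu_j|$. Then, for every $x$,*
$$\mathbb E_{q^*}f(x)\to w_{\rm NNGP}^\top x,\qquad\Sigma_{j^*}\to\Sigma_{\rm NNGP}.$$

The proof is in Appendix C. For $c<3/2$, the first item gives equality in the trace bound and in the lower bound of (10), with $s$ and $I-\Sigma$ in place of $\bar s$ and $D_M$.

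By the third item, the variational distribution at one temperature contains both NNGP moments. The predictive variance does not reveal the covariance, because the contribution of neuron $j^*$ to it vanishes. For whitened inputs, the limit of $\Sigma_{j^*}$ appears as an intermediate step in Appendix B.3 of Zhang and Randrianarisoa (2026).

## 5 Discussion

Temperatures of order $1/M$ change the size of the predictive variance but have little effect on its shape. Shrinking one output weight reduces a neuron's contribution in all directions at once, whereas shrinking its input weights costs KL divergence in each direction separately. A large contrast between the training set and other inputs requires $c\ge c_*$, where the variance already vanishes everywhere.

Several questions remain. For saturating activations, we determine the variance at $c\ge c_*$ only up to logarithmic factors, which leaves the contrast at $c=c_*$ undecided. We prove that the constant one is attained only for linear networks. Our arguments do not cover ReLU activations or biases in the deeper layers. Finally, the rescaling argument relies on the first and last layers sharing a temperature, so tempering the first layer more strongly is a natural candidate for a remedy.

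## A Supplementary Material for Section 2

For a fixed input, we use the local reparameterization of Kingma et al. (2015). Under $q$, one can write $z_j^\ell=m_j^\ell+(V_j^\ell)^{1/2}\xi_j^\ell$, with independent standard Gaussians $\xi_j^\ell$ and

$$m_j^1=\mu_j^\top x,\quad V_j^1=x^\top\Sigma_jx,\quad m_j^{\ell+1}=\frac1{\sqrt M}\sum_k\mu_{jk}^{\ell+1}h_k^\ell,\quad V_j^{\ell+1}=\frac1M\sum_ks_{jk}^{\ell+1}(h_k^\ell)^2.$$

Since $|\varphi(z)\varphi'(z)|\le C|z|$, differentiation in $v$ gives

$$\big|\varphi(\sqrt v\,\xi)^2-\varphi(\sqrt{v'}\xi)^2\big|\le C\xi^2|v-v'|.\tag{12}$$

Thus $H$ is Lipschitz. It is also increasing, and (2) gives $H(uv)\ge uH(v)$ for $u\in[0,1]$.

The choice $s_\circ=1/(1+n\lambda)$ satisfies $\psi(s_\circ)+n\lambda s_\circ=\log(1+n\lambda)$. Giving all output weights the variance $s_\circ$, and leaving everything else at the prior, shows that

$$\mathcal L_0^*\le M\log(1+n\lambda)=O(M\log M).\tag{13}$$

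### A.1 Proof of Lemma 2.1

A symmetric interval has the largest Gaussian probability when the mean is zero (Anderson, 1955). Hence, if $V'\le tV$, then $|\sqrt{V'}Z|$ is stochastically smaller than $\sqrt t\,|m+\sqrt VZ|$ for every $m$.

We couple the two networks layer by layer. Suppose that $V_j'^{\,\ell}\le tV_j^\ell$ for all $j$, which holds for $\ell=1$. Given the preceding layers, the preactivations in each network are independent. Coupling their absolute values by quantiles, independently over $j$, gives $|z_j'^{\,\ell}|\le\sqrt t\,|z_j^\ell|$. By monotonicity and (2), $(h_j'^{\,\ell})^2\le t(h_j^\ell)^2$. This implies $V_j'^{\,\ell+1}\le tV_j^{\ell+1}$ and continues the induction. Taking expectations at layer $L$ proves the lemma. ∎

### A.2 Proof of Proposition 2.1

We first show that the intermediate layers act as they do under the prior.

**Lemma A.1.** *Let $L\ge2$ and let $q$ be truncated, with $\mathcal L_0(q)\le\mathcal L_0^*+o(M)$. For fixed $x$, set $\bar H=M^{-1}\sum_jH(x^\top\Sigma_jx)$. Then*

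$$\max_j\big|\mathbb E_q[h_j^L(x)^2]-H^{\circ(L-1)}(\bar H)\big|\to0.$$

*Proof.* For $2\le\ell\le L$, let $\eta_j^\ell=M^{-1}\sum_k(1-s_{jk}^\ell)$. Since $\psi(t)\ge(1-t)^2/2$ on $(0,1]$,

$$(\eta_j^\ell)^2\le\frac2M\sum_k\psi(s_{jk}^\ell).$$

By the Cauchy-Schwarz inequality and (13), the average $\bar\eta^\ell=M^{-1}\sum_j\eta_j^\ell$ is at most $\sqrt{2\mathcal L_0(q)}/M\to0$.

In the last hidden layer we need a uniform bound. The terms of $\mathcal L_0$ that involve $s_j$ or row $j$ of $W_L$ are

$$\sum_k\psi(s_{jk}^L)+\psi(s_j)+\lambda s_j\sum_i\mathbb E_q[h_j^L(x_i)^2].$$

Resetting this row to the prior and $s_j$ to $s_\circ$ makes their sum at most $\log(1+n\lambda)$ and changes no other term. Near-minimality therefore gives $\sum_k\psi(s_{jk}^L)\le\log(1+n\lambda)+o(M)$, uniformly in $j$. Hence $\max_j\eta_j^L\to0$.

Let $N_\ell=\|h^\ell\|^2/M$, so that $|V_j^{\ell+1}-N_\ell|\le\eta_j^{\ell+1}$. Given the preceding layers, the variables $(h_j^\ell)^2\in[0,1]$ are independent with means $H(V_j^\ell)$. It follows that

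$$\mathbb E|N_1-\bar H|\le M^{-1/2},\qquad\mathbb E|N_{\ell+1}-H(N_\ell)|\le M^{-1/2}+C\bar\eta^{\ell+1}.$$

Since $H$ is Lipschitz, $\mathbb E|N_{L-1}-H^{\circ(L-2)}(\bar H)|\to0$. The claim follows from $\mathbb E[(h_j^L)^2]=\mathbb EH(V_j^L)$ and $\max_j\eta_j^L\to0$. ∎

*Proof of Proposition 2.1.* Write $\Delta=\mathcal L_0(q)-\mathcal L_0^*$. Fix $\delta\in(0,1]$, set $\delta_j=\delta\omega_j$, and replace

$$\Sigma_j\ \text{ by }\ (1+\delta_j)\Sigma_j,\qquad s_j\ \text{ by }\ s_j/(1+\delta_j).$$

No predictive variance increases. For $L\ge2$, this follows from Lemma 2.1 and (5). For $L=1$, apply (2) to each term of $M^{-1}\sum_js_jH(x^\top\Sigma_jx)$.

The change in $2\,\mathrm{KL}$ is the sum over $j$ of

$$\delta_j\operatorname{tr}\Sigma_j-(d-1)\log(1+\delta_j)-\frac{\delta_js_j}{1+\delta_j}\ \le\ -\delta_j\big[\operatorname{tr}(I-\Sigma_j)-(1-s_j)\big]+d\,\delta_j^2.$$

This change must be at least $-\Delta$. Dividing by $\delta\sum_j\omega_j$ and using $\omega_j\le1$ gives

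$$\operatorname{tr}D\le1-\frac{\sum_j\omega_js_j}{\sum_j\omega_j}+d\,\delta+\frac\Delta{\delta\sum_j\omega_j}\le1-\bar s+d\,\delta+\frac\Delta{\delta M\bar s}.$$

The second inequality uses $\sum_j\omega_j\ge M\bar s$ and, for $L=1$, the Cauchy-Schwarz inequality. Since $\Delta=o(M\bar s)$ and $\delta$ is arbitrary, the trace bound follows.

Now let $\bar H=\sum_j\omega_jH(x^\top\Sigma_jx)/\sum_j\omega_j$. By (5), and Lemma A.1 when $L\ge2$,

$$\operatorname{Var}_qf(x)/\bar s=H^{\circ(L-1)}(\bar H)+o(1).$$

The numbers $\hat x^\top\Sigma_j\hat x\in(0,1]$ have weighted average $u=1-\hat x^\top D\hat x$. Hence $uH(\|x\|^2)\le\bar H\le H(\|x\|^2)$. Applying $H$ a further $L-1$ times gives

$$u\,v_0(x)\le H^{\circ(L-1)}(\bar H)\le v_0(x),$$

which proves the two-sided bound. Finally,

$$\hat x_1^\top D\hat x_1+\hat x_2^\top D\hat x_2\le\big(1+|\hat x_1^\top\hat x_2|\big)\operatorname{tr}D.$$

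The right-hand side is eventually bounded away from $2$, because $x_1$ and $x_2$ are linearly independent. Adding the lower bounds at $x_1$ and $x_2$ proves the last assertion. ∎

### A.3 Proof of Proposition 2.2

Let $q_0$ minimize $\mathcal L_0$. It is truncated by (8). Proposition 2.1, (5) and (6) show that its output variances satisfy $\lambda\bar s\le C$. We construct $q$ by keeping all the covariances of $q_0$ and adding means on a small saturated subnetwork.

**Construction.** For each $i$, choose a vector orthogonal to $x_i$ and to no other input. Perturbing it by small positive and negative multiples of $x_i$ gives two sign vectors $(\operatorname{sign}w^\top x_k)_{k\le n}$ that differ only in coordinate $i$. Such sign vectors therefore span $\mathbb R^n$.

We can thus choose $w_1,\dots,w_n$ with $|w_g^\top x_i|\ge1$ for all $g,i$, such that the matrix $S_{ig}=\operatorname{sign}(w_g^\top x_i)$ is invertible. Set

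$$\beta=S^{-1}y,\qquad A=\log^2M,\qquad k_\ell=\big\lceil M^{1-\ell/(L+1)}\big\rceil.$$

In layer $\ell$, select $n$ disjoint groups of $k_\ell$ neurons. In layer $L$, use the $nk_L$ neurons with the smallest $s_j$. Assign the following means, and leave all others at zero.

- Each neuron of group $g$ in layer 1 has $\mu_j=Aw_g$.
- Each weight from group $g$ in layer $\ell-1$ to group $g$ in layer $\ell$ has mean $A\sqrt M/k_{\ell-1}$.
- Each neuron of group $g$ in layer $L$ has $\nu_j=\beta_g\sqrt M/k_L$.

Then

$$\mathcal L(q)-\mathcal L_0^*=\|\mathbb E_q\theta\|^2+\lambda M\sum_i\mathbb E_q\Big(y_i-\frac{\nu^\top h^L(x_i)}{\sqrt M}\Big)^2+\lambda\sum_{i,j}s_j\,(\mathbb E_q-\mathbb E_{q_0})[h_j^L(x_i)^2].\tag{14}$$

**First term.** Counting the weights gives

$$\|\mathbb E_q\theta\|^2\le CA^2\Big(k_1+\sum_{\ell=2}^L\frac{Mk_\ell}{k_{\ell-1}}\Big)+\frac{CM}{k_L}\le CM^{L/(L+1)}\log^4M.$$

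**Second term.** Fix $i$ and let $B=\max(1,\|x_i\|)$, so that all $V_j^\ell\le B^2$. Outside an event of probability at most $2LMe^{-A^2/(32B^2)}$, every preactivation satisfies $|z_j^\ell-m_j^\ell|\le A/4$.

In that case, for large $M$, every neuron of group $g$ satisfies $S_{ig}z_j^\ell\ge A/4$. Indeed, $S_{ig}m_j^1\ge A$, and inductively $S_{ig}m_j^{\ell+1}\ge A\varphi(A/4)\ge A/2$. Thus $|h_j^L-S_{ig}|\le Ce^{-A/C}$, and $\nu^\top h^L/\sqrt M$ is within $Ce^{-A/C}$ of $(S\beta)_i=y_i$.

On the exceptional event, $|\nu^\top h^L|/\sqrt M\le\|\beta\|_1$. The expectation is therefore smaller than every power of $1/M$. Since $\lambda M$ grows polynomially, the second term of (14) tends to zero.

**Third term.** At the input $x_i$, couple the activations $h^\ell$ under $q$ and $h^{0,\ell}$ under $q_0$ by using the same $\xi_j^\ell$. Let

$$\Gamma_\ell=\sum_j\mathbb E\big|(h_j^\ell)^2-(h_j^{0,\ell})^2\big|.$$

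Each selected neuron contributes at most 1. An unselected neuron contributes nothing in layer 1. In layer $\ell+1$, it has zero conditional mean in both networks, so by (12) it contributes at most $C\Gamma_\ell/M$. Hence $\Gamma_1\le nk_1$ and $\Gamma_{\ell+1}\le nk_{\ell+1}+C\Gamma_\ell$, which gives $\Gamma_\ell\le Ck_1$.

Each unselected neuron of layer $L$ thus contributes at most $Ck_1/M$. The output variances of the selected neurons sum to at most $nk_L\bar s$. The third term of (14) is therefore at most

$$n\lambda\big(nk_L\bar s+M\bar s\cdot Ck_1/M\big)\le Ck_1.$$

Adding the three bounds proves the proposition. ∎

## B Supplementary Material for Section 3

### B.1 Fluctuation Bounds

**Lemma B.1.** *Fix $x$, and let $q\in\mathcal Q$ satisfy $e(q)\le M$ and $s_j\le1$ for all $j$. Then $\|\operatorname{Cov}_qh^\ell(x)\|_{\rm op}\le C$ for every $\ell$, and*

$$\sqrt{\operatorname{Var}_{\tilde q}f(x)}\le\sqrt{\operatorname{Var}_qf(x)}\le\sqrt{\operatorname{Var}_{\tilde q}f(x)}+C\sqrt{e(q)/M}.$$

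*Proof.* We use $(\sqrt t-1)^2\le\psi(t)$, which is equivalent to $\log\sqrt t\le\sqrt t-1$. It implies $t\le4\psi(t)$ for $t\ge4$, and hence

$$\sum_{j,k}(s_{jk}^\ell)^2\le16M^2+(4e(q))^2\le32M^2.$$

Let $\kappa_\ell$ be the maximum of $\|\operatorname{Cov}\chi(z^\ell)\|_{\rm op}$ over $\chi\in\{\varphi,\varphi^2\}$. Independence gives $\kappa_1\le1$. The map $(m,V)\mapsto\mathbb E\chi(m+\sqrt VZ)$ is Lipschitz, since its partial derivatives are bounded by $\|\chi'\|_\infty$ and $\|\chi''\|_\infty/2$.

Decompose $\operatorname{Cov}\chi(z^{\ell+1})$ by conditioning on $h^\ell$. The conditional covariance is diagonal and at most $I$. The covariance of the conditional mean has operator norm at most its trace. Therefore

$$\kappa_{\ell+1}\le1+C\sum_j\big(\operatorname{Var}m_j^{\ell+1}+\operatorname{Var}V_j^{\ell+1}\big)\le1+C\kappa_\ell\Big(\frac{e(q)}M+\frac1{M^2}\sum_{j,k}(s_{jk}^{\ell+1})^2\Big).$$

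The bracket is bounded, which proves the first claim.

The lower bound on the variance follows from Lemma 2.1 and (5). For the upper bound, generate the weights under $q$ and $\tilde q$ from the same standard Gaussians, using symmetric square roots of the covariances. Then $\sum_\ell\mathbb E\|W_\ell-\tilde W_\ell\|_F^2\le e(q)$ and $b=\nu+\tilde b$.

Set $R_\ell=(\mathbb E\|h^\ell-\tilde h^\ell\|^2)^{1/2}$, so that $R_1\le C\sqrt{e(q)}$. We have

$$z^{\ell+1}-\tilde z^{\ell+1}=\frac{(W_{\ell+1}-\tilde W_{\ell+1})h^\ell}{\sqrt M}+\frac{\tilde W_{\ell+1}(h^\ell-\tilde h^\ell)}{\sqrt M}.$$

Here $\|h^\ell\|\le\sqrt M$. The entries of $\tilde W_{\ell+1}$ are centred, have variance at most 1, and are independent of each other and of the earlier layers. Thus $R_{\ell+1}\le C(\sqrt{e(q)}+R_\ell)$, and $R_L\le C\sqrt{e(q)}$. Finally,

$$f-\tilde f=\frac{\nu^\top h^L}{\sqrt M}+\frac{\tilde b^\top(h^L-\tilde h^L)}{\sqrt M}$$

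has standard deviation at most $(\sqrt{\kappa_L}\,\|\nu\|+R_L)/\sqrt M\le C\sqrt{e(q)/M}$. ∎

### B.2 Proof of Theorem 3.1

Write $q=q^*$ and $\varepsilon^2=\Delta_M/M=CM^{-1/(L+1)}\log^4M$. By (9),

$$e(q)\le M\varepsilon^2,\qquad\mathcal L_0(\tilde q)\le\mathcal L_0^*+M\varepsilon^2.$$

By (6), $q$ and $\tilde q$ have the same output variances. Lemma B.1 and (5) give, for large $M$,

$$0\le\sqrt{v_M(x)}-\sqrt{\operatorname{Var}_{\tilde q}f(x)}\le C\varepsilon,\qquad\operatorname{Var}_{\tilde q}f(x)\le\bar s.\tag{15}$$

Along any subsequence on which $\varepsilon^2=o(\bar s)$, Proposition 2.1 applies to $\tilde q$. Together with Lemma 2.1 and (6), it then yields

$$\bar s/C\le\sum_i\operatorname{Var}_{\tilde q}f(x_i)\le\frac1M\sum_{i,j}s_j\,\mathbb E_q[h_j^L(x_i)^2]\le\frac1\lambda.\tag{16}$$

**The case $c<c_*$.** By (6), $\bar s\ge1/(1+n\lambda)\ge\min(1,M^{1-c})/C$. Hence $\varepsilon^2=o(\bar s)$, and (16) with $\bar s\le1$ gives the stated order of $\bar s$. By (15), $v_M(x)=\operatorname{Var}_{\tilde q}f(x)+o(\bar s)$. Proposition 2.1 now gives the trace bound and (10).

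**The case $c\ge c_*$: upper bounds.** By Proposition 2.2 and (13),

$$\lambda M\sum_iv_M(x_i)\le\mathcal L(q)=O(M\log M),$$

which is the bound at the training inputs.

Next, $\bar s=O(\varepsilon^2)$. Otherwise $\bar s/\varepsilon^2\to\infty$ along a subsequence, on which (16) gives $\bar s\le C/\lambda=O(\varepsilon^2)$, a contradiction. By (15), $v_M(x)=O(\varepsilon^2)$ for each fixed $x$.

**The case $c\ge c_*$: lower bound.** We first bound $\|\nu\|$ from below. Since $\varphi$ is odd and Lipschitz,

$$\big|\mathbb E\,\varphi(m+\sqrt VZ)\big|\le C|m|.\tag{17}$$

Choose $i$ with $y_i\ne0$. At the input $x_i$, (17) gives $\|\mathbb Eh^1\|^2\le CM\varepsilon^2$. With Lemma B.1, it also gives

$$\|\mathbb Eh^{\ell+1}\|^2\le C\sum_j\mathbb E[(m_j^{\ell+1})^2]\le C\varepsilon^2\big(\|\mathbb Eh^\ell\|^2+1\big).$$

For large $M$ we have $M\varepsilon^{2\ell}\ge1$ for all $\ell\le L$, so induction yields $\|\mathbb Eh^L\|^2\le CM\varepsilon^{2L}$. By (9), $\nu^\top\mathbb Eh^L/\sqrt M=\mathbb E_qf(x_i)\to y_i$. The Cauchy-Schwarz inequality then gives

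$$\frac{\|\nu\|^2}M\ge\frac1{CM\varepsilon^{2L}}\ge\frac{M^{-1/(L+1)}}{C\log^{4L}M}.\tag{18}$$

Now evaluate the network at $x_\perp$, and write $h^0=x_\perp$. By (5) and conditional independence,

$$v_M(x_\perp)\ge\frac1M\sum_j\nu_j^2\,\mathbb E\operatorname{Var}\big(h_j^L\mid h^{L-1}\big).\tag{19}$$

By (7), $z^1\sim\mathcal N(0,\|x_\perp\|^2I_M)$ under both $q$ and $\tilde q$. If $L=1$, each variance in (19) therefore equals $v_0(x_\perp)$.

If $L\ge2$, then $h^{L-1}$ is an odd function of $z^1$ for fixed later weights, so $\mathbb Eh^{L-1}=0$. Lemma B.1 gives $\mathbb E[(m_j^L)^2]\le C\varepsilon^2$. By (17), Lemma 2.1 and Lemma A.1,

$$\mathbb E\operatorname{Var}\big(h_j^L\mid h^{L-1}\big)\ge\mathbb E_q[(h_j^L)^2]-C\varepsilon^2\ge\mathbb E_{\tilde q}[(h_j^L)^2]-C\varepsilon^2=v_0(x_\perp)-o(1),$$

uniformly in $j$. In both cases, (18) and (19) give the lower bound. ∎

### B.3 Proof of Corollary 3.1

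We have $n^{-1}\sum_i\hat x_i^\top D_M\hat x_i\le\operatorname{tr}(D_M)/r$. For $c<c_*$, (10) therefore bounds the denominator below by $\bar s(1-1/r-o(1))$ and the numerator above by $\bar s(1+o(1))$. This proves the first item.

For $c>c_*$, Theorem 3.1 bounds the ratio at $x_\perp$ below by $M^{c-c_*-o(1)}$, which proves the second.

Under the assumptions of the third item, (3) shows that the ratio for the NNGP posterior at $x_\perp$ is at least

$$1+\frac{\min_iv_0(x_i)}{\sigma^2}>\frac r{r-1}.$$

The first item then excludes $c<c_*$. For $c\ge c_*$, we have $v_M(x_\perp)\to0$, whereas $v_{\rm NNGP}(x_\perp)>0$. ∎

## C Supplementary Material for Section 4

### C.1 Proof of Theorem 4.1

The predictive mean is $w^\top x$ with $w=M^{-1/2}\sum_j\nu_j\mu_j$, and

$$\operatorname{Var}_qf(x)=\frac1M\sum_j\big[(\nu_j^2+s_j)\,x^\top\Sigma_jx+s_j(\mu_j^\top x)^2\big].\tag{20}$$

Hence

$$\mathcal L(q)=\lambda M\|y-Xw\|^2+\sum_j\big[\|\mu_j\|^2+\nu_j^2+K_j\big],$$

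where

$$K_j=\operatorname{tr}\psi(\Sigma_j)+\psi(s_j)+\lambda(\nu_j^2+s_j)\operatorname{tr}(G\Sigma_j)+\lambda s_j\,\mu_j^\top G\mu_j.$$

At a global minimizer, $P\mu_j=0$, and $\nu_j=0$ implies $\mu_j=0$. Differentiation in the covariances gives

$$\Sigma_j^{-1}=I+\lambda(\nu_j^2+s_j)G,\qquad s_j^{-1}=1+\lambda\operatorname{tr}(G\Sigma_j)+\lambda\mu_j^\top G\mu_j.\tag{21}$$

Call neuron $j$ *active* if $\nu_j\ne0$, and write $w_M$ for the value of $w$ under $q^*$.

**At most $d$ neurons are active.** We adapt an argument from the proof of Theorem 2.1 in Zhang and Randrianarisoa (2026). Suppose that $\sum_j\beta_j\nu_j\mu_j=0$, where the sum runs over the active neurons. Multiply each active pair $(\mu_j,\nu_j)$ by $\sqrt{1+\delta\beta_j}$, keeping the covariances fixed.

This leaves $w$ unchanged, so $\mathcal L$ is affine in $\delta$ near zero. It is minimal at zero, hence constant. The perturbed distributions are therefore global minimizers and satisfy (21) with the same covariances. This forces $\beta_j\nu_j^2=0$ for every active $j$. The active vectors $\nu_j\mu_j$ are thus linearly independent.

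**Inactive neurons.** For these, (21) is equivalent to (11), because $\lambda sG\Sigma=I-\Sigma$. The function $s\mapsto s+\operatorname{tr}[I-(I+\lambda sG)^{-1}]$ increases strictly from $0$ to a value above $1$ on $[0,1]$, so (11) has a unique solution.

By (21), $s\ge1/(1+\lambda\operatorname{tr}G)$. If $g_2>0$ is the second largest eigenvalue of $G$, then $\lambda sg_2<1$, since otherwise $\operatorname{tr}(I-\Sigma)\ge1$. Consequently

$$s\asymp\min(1,1/\lambda),\qquad\Sigma\succeq I/C.\tag{22}$$

**The means.** Let $\Lambda(\mu_j,\nu_j)\ge0$ be the minimum of $K_j$ over $(\Sigma_j,s_j)$, minus the same minimum at zero means. Without the term $\lambda s_j\operatorname{tr}(G\Sigma_j)$, the minimum of $K_j$ would be

$$\Lambda_0(\mu_j,\nu_j)=\log\det(I+\lambda\nu_j^2G)+\log(1+\lambda\mu_j^\top G\mu_j).$$

Taking $\Sigma_j=(I+\lambda\nu_j^2G)^{-1}$ and optimizing $s_j$ shows that this nonnegative term adds at most $\log(1+\lambda\operatorname{tr}G)$. Therefore

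$$|\Lambda-\Lambda_0|\le\log(1+\lambda\operatorname{tr}G).\tag{23}$$

Any vector $w$ can be carried by a single neuron with $\nu_1=(\sqrt M\|w\|)^{1/2}$ and $\mu_1=\nu_1\hat w$, where $\hat w$ is any unit vector if $w=0$. Denote the resulting value of $\Lambda$ by $\bar\Lambda(w)$. By (23), $\bar\Lambda(w)=O(\log M)$ uniformly on bounded sets. For arbitrary means representing $w$, we have the identity

$$\sum_j\big(\|\mu_j\|^2+\nu_j^2\big)=2\sqrt M\|w\|+\sum_j\|\mu_j-\nu_j\hat w\|^2.\tag{24}$$

Comparing $q^*$ with a single neuron carrying a fixed $w$, and dividing by $\sqrt M$, gives

$$J(w_M)\le J(w)+o(1),\qquad J(w)=2\|w\|+\lambda\sqrt M\,\|y-Xw\|^2.\tag{25}$$

The choice $w=w_{\rm LS}$ yields

$$2\|w_M\|+\lambda\sqrt M\,\|X(w_M-w_{\rm LS})\|^2\le2\|w_{\rm LS}\|+o(1).$$

Thus $w_M$ is bounded. For $c>1/2$, we have $\lambda\sqrt M\to\infty$, and since $Pw_M=0$ it follows that $w_M\to w_{\rm LS}$.

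Comparing instead with a single neuron carrying $w_M$ gives

$$\sum_j\|\mu_j-\nu_j\hat w_M\|^2+\sum_j\Lambda(\mu_j,\nu_j)\le\bar\Lambda(w_M)=O(\log M).\tag{26}$$

By (24), $\|\nu\|^2=O(\sqrt M)$. The Cauchy-Schwarz inequality then gives

$$\sqrt M\|w_M\|-\|\nu\|^2=\sum_j\nu_j\hat w_M^\top(\mu_j-\nu_j\hat w_M)=o(\sqrt M).\tag{27}$$

**Item 1.** By (21), the matrix $(\nu_j^2+s_j)\Sigma_j$ acts as the scalar $\nu_j^2+s_j$ on $\ker G$, and is at most $G^+/\lambda$ on the range of $G$. Since $P\mu_j=0$, we also have

$$s_j(\mu_j^\top x)^2\le s_j(\mu_j^\top G\mu_j)(x^\top G^+x)\le x^\top G^+x/\lambda.$$

As at most $d$ neurons are active, (20) becomes

$$v_M(x)=\big(1+O(M^{-1})\big)\,s\,x^\top\Sigma x+\frac{\|\nu\|^2+O(1)}M\|Px\|^2+O\Big(\frac1{\lambda M}\Big).$$

By (22) and $\lambda M\to\infty$, the last term is negligible compared with the first. For $c>1/2$, (27) gives $\|\nu\|^2=(1+o(1))\sqrt M\|w_{\rm LS}\|$, which proves the formula. For $c\le1/2$, the first term has order one. The middle term and its counterpart in the theorem are both $O(M^{-1/2})$, so the formula holds again.

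**Item 2.** By item 1, $v_M(x)$ tends to $\|x\|^2$ for $c<1$ and to zero for $c>1$. Neither limit is $v_{\rm NNGP}$. For $c=1$, the quantities $\lambda$, $s$ and $\Sigma$ do not depend on $M$, and recovery means $s\Sigma=\Sigma_{\rm NNGP}$. Inverting both sides gives

$$(s^{-1}-1)I=(\sigma^{-2}-\lambda)G.$$

Since $s<1$, $G$ is a multiple of the identity.

**Item 3.** Now $\lambda\sqrt M=1/(\tau\sigma^2)$, so $J$ does not depend on $M$. It is strictly convex on the range of $G$. Since $\tau=\|w_{\rm NNGP}\|$, its gradient at $w=w_{\rm NNGP}$ is

$$\frac2\tau\Big[w+\frac{Gw-X^\top y}{\sigma^2}\Big]=0.$$

Hence (25) gives $w_M\to w_{\rm NNGP}$.

Set $\gamma_j=\lambda\nu_j^2$. By (27), $\sum_j\gamma_j\to\sigma^{-2}$. By (26), $\sqrt\lambda\,\|\mu_j-\nu_j\hat w_M\|\to0$ uniformly in $j$. Define

$$F(\gamma)=\log\det(I+\gamma G)+\log\big(1+\gamma\,\hat w_{\rm NNGP}^\top G\hat w_{\rm NNGP}\big).$$

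Since $\lambda\to0$ and at most $d$ neurons are active, (23) and (26) give

$$\sum_jF(\gamma_j)\le F(\sigma^{-2})+o(1).$$

The function $F$ is strictly concave with $F(0)=0$, so $F(\gamma)+F(\gamma')>F(\gamma+\gamma')$ for all $\gamma,\gamma'>0$. Every limit point of the vector of the $d$ largest $\gamma_j$ therefore has exactly one nonzero entry. Hence $\gamma_{j^*}\to\sigma^{-2}$, and (21) gives

$$\Sigma_{j^*}=\big(I+(\gamma_{j^*}+\lambda s_{j^*})G\big)^{-1}\to(I+G/\sigma^2)^{-1}=\Sigma_{\rm NNGP}.\qquad∎$$
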